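# A short proof of the mean-square bound for temporal-difference learning algorithms with constant step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Tadić (2006) bounded the asymptotic mean-square error of projected temporal-difference learning by an explicit multiple of the step-size. His theorem allows unbounded features and costs, and it does not require geometric mixing. This paper gives a short, self-contained proof under the same assumptions and for the same step-sizes. The proof uses no augmented Markov chain, Poisson equation, corrected Lyapunov function or mixing time. It gives a finite-time bound with a smaller constant. A separate example shows that the minimal eigenvalue in the theorem must be understood as that of a quadratic form.

**Keywords** Temporal-difference learning · Reinforcement learning · Stochastic approximation · Markov chains · Summation by parts

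## 1. Introduction

This paper concerns the mean-square error of temporal-difference learning with linear function approximation (Sutton, 1988). The algorithm estimates the discounted cost of a Markov chain from a single trajectory. With suitably decreasing step-sizes it converges almost surely (Tsitsiklis & Van Roy, 1997). With a constant step-size $\gamma$ it keeps fluctuating, and Tadić (2006, Theorem 1) showed that the asymptotic mean-square error of its projected version is $O(\gamma)$.

The difficulty is that each update is correlated with the current iterate, through both the chain and the eligibility trace. Two methods are commonly used to handle this. The first conditions on the past one mixing time earlier (Bhandari, Russo, & Singal, 2018; Srikant & Ying, 2019; Mitra, 2024). It is elementary, but it needs stronger assumptions and loses a factor $\log(1/\gamma)$. The second solves a Poisson equation for a chain enlarged by the trace (Benveniste, Métivier, & Priouret, 1990; Tadić, 2006; Haque & Maguluri, 2024). It gives the right order, but the solution must be constructed, its moments bounded and the resulting remainder terms estimated.

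We obtain the full theorem from two estimates. First, the conditional biases of all future update matrices have a sum bounded in $L^2$. Second, the weights with which these matrices enter the error have bounded total variation. Both bounds are uniform in $\gamma$ and in time, and their product controls the whole effect of the correlation.

Section 2 states the theorem and compares the proof with earlier ones. Section 3 proves the first estimate. Section 4 proves the second and deduces the theorem. Section 5, which the proof does not use, contains the example on the minimal eigenvalue.

## 2. Main results

Let $\{X_n\}_{n\ge0}$ be a homogeneous Markov chain on $\mathbb R^{d'}$ with kernel $P$. Let $\phi:\mathbb R^{d'}\to\mathbb R^d$ and $c:\mathbb R^{d'}\times\mathbb R^{d'}\to\mathbb R$ be Borel functions. Fix $\gamma>0$, $\alpha\in(0,1)$ and $\lambda\in(0,1]$, and put $\beta=\alpha\lambda$. The algorithm is

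$$\theta_{n+1}=P_Q(\theta_n+\gamma d_{n+1}e_{n+1}),\qquad n\ge0,\tag{1}$$

$$d_{n+1}=c(X_n,X_{n+1})+\theta_n^T\big(\alpha\phi(X_{n+1})-\phi(X_n)\big),\qquad e_{n+1}=\sum_{j=0}^n\beta^j\phi(X_{n-j}),\tag{2}$$

where $P_Q$ is the Euclidean projection onto a compact convex set $Q\subset\mathbb R^d$. The initial value $\theta_0$ may be random and may lie outside $Q$. As in Tadić (2006, proof of Lemma 6), the Markov property is understood with respect to $\mathcal F_n=\sigma(\theta_0,X_0,\dots,X_n)$.

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and we set $\tilde c(x)=\int c(x,x')P(x,dx')$. The assumptions are those of Tadić (2006). Their inequalities are required for every $x$ and every $n\ge0$.

**A1.** *The chain has exactly one invariant probability measure, $\pi$.*

**A2.** *For a constant $K\ge1$ and a Borel function $f\ge1$ with $\int f^4d\pi<\infty$,*

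$$\|\phi(x)\|\le f(x),\qquad \int|c(x,x')|^4P(x,dx')\le f^4(x),\qquad (P^nf^4)(x)\le Kf^4(x).$$

**A3.** *For a constant $L\ge1$ and a Borel function $g\ge1$ with $\int g^2d\pi<\infty$, one has $(P^ng^2)(x)\le Lg^2(x)$ and*

$$\sum_{m=0}^\infty\Big\|\int\phi(y)(P^n\phi^T)(y)\,(P^m-\pi)(x,dy)\Big\|\le g(x),\tag{3}$$

$$\sum_{m=0}^\infty\Big\|\int\phi(y)(P^n\tilde c)(y)\,(P^m-\pi)(x,dy)\Big\|\le g(x).\tag{4}$$

**A4.** *$\int(\theta^T\phi)^2d\pi>0$ for every $\theta\ne0$.*

The integrals in (3) and (4) exist by A2 and the Cauchy–Schwarz inequality. Define

$$A_*=-\int\phi\phi^Td\pi+\alpha(1-\lambda)\sum_{j=0}^\infty\beta^j\int\phi\,(P^{j+1}\phi^T)\,d\pi,\qquad b_*=\sum_{j=0}^\infty\beta^j\int\phi\,(P^j\tilde c)\,d\pi,\tag{5}$$

$$\theta_*=-A_*^{-1}b_*,\qquad \lambda_{\min}=\min_{\|\theta\|=1}\theta^T(-A_*)\theta.\tag{6}$$

Lemma 1 shows that these quantities exist and that $\lambda_{\min}>0$. Tadić's bound involves

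$$\rho=1+\sup_{\theta,\theta'\in Q}\max\{\|\theta\|,\|\theta-\theta'\|\},\qquad M=16(1-\beta)^{-2}(K+L)\int f^2d\pi,$$

$$h_Q(x)=6M^2\rho^2(1+\lambda_{\min})(1+\lambda_{\min}^{-1})\big(f^4(x)+g^2(x)\big).$$

Our $\rho$ is his $1+\rho_Q$. The proof below uses one further constant,

$$D=D(x)=3(1-\beta)^{-2}\Big(K^{1/2}f^2(x)+L^{1/2}g(x)+\int f^2d\pi\Big).$$

**Theorem 1.** *Assume A1–A4, $\theta_*\in Q$ and $\gamma<\lambda_{\min}^{-1}$. For every $x\in\mathbb R^{d'}$ and $N\ge1$,*

$$E\big(\|\theta_{N+1}-\theta_*\|^2\mid X_0=x\big)\le\rho^2(1-\gamma\lambda_{\min})^N+\gamma\rho^2\Big(2D+\frac{5D^2}{\lambda_{\min}}\Big).\tag{7}$$

*In particular,*

$$\limsup_{n\to\infty}E\big(\|\theta_n-\theta_*\|^2\mid X_0=x\big)\le h_Q(x)\gamma.\tag{8}$$

Inequality (8) is Tadić's theorem. It also holds for $\gamma\ge\lambda_{\min}^{-1}$, since then $\|\theta_n-\theta_*\|^2\le\rho^2\le h_Q(x)\gamma$ for $n\ge1$.

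**Remark.** Tadić calls $\lambda_{\min}$ the minimal eigenvalue of $-A_*$, although $A_*$ need not be symmetric. The inequality preceding his Eq. (60) uses it as a lower bound for the quadratic form of $-A_*$, and this is the meaning recorded in (6). The two notions agree when $A_*$ is symmetric. In general one cannot replace (6) by the least root of the characteristic polynomial of $-A_*$, because Section 5 shows that (8) then becomes false.

The closest earlier proof is Tadić's own. It introduces the chain $(X_n,X_{n+1},e_{n+1})$, computes the action of its iterated kernel by induction, solves two Poisson equations and bounds the moments of their solutions. It then estimates six auxiliary sequences in a corrected Lyapunov recursion. These steps occupy his Lemmas 3–6, and Lemmas 2 and 3 below replace all of them.

Later work does not, to our knowledge, remove these steps at this level of generality. The theorem of Haque and Maguluri (2024) allows unbounded noise, but a Poisson solution with moment bounds is among its hypotheses, so the construction is still needed. The finite-state analyses of Lee and Orabona (2026) and Singh, Borkar, and Moulines (2026) also use Poisson equations. Mitra's (2024) short proof avoids them and needs no projection. However, it uses bounded features and geometric mixing, and its bound is $O(\gamma\log(1/\gamma))$. See Chen and Maguluri (2026) for a survey.

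Several of our ingredients are known. Lemma 1 is the argument of Tsitsiklis and Van Roy (1997). The expansion of the trace by lags appears there and in Tadić (2006), who also applies A3 lag by lag. Lemma 3 is summation by parts, in the form familiar from the Lindeberg method for dependent variables (see Rio, 1997). Sums of conditional biases also underlie the perturbed Lyapunov functions of Kushner and Yin (1997).

The simplification comes from two choices. The terms of the trace that straddle the conditioning time are counted rather than computed. The error recursion is unrolled before the noise is treated, so that one variation bound takes the place of the remainder estimates.

## 3. Preliminary results

Fix the initial state $x$. From now on, $E$ is expectation given $X_0=x$, $E_k=E(\,\cdot\mid\mathcal F_k)$, and $\|Y\|_p=(E\|Y\|^p)^{1/p}$. Put

$$\bar\theta_n=\begin{pmatrix}\theta_n\\1\end{pmatrix},\qquad \psi_n=\begin{pmatrix}\alpha\phi(X_{n+1})-\phi(X_n)\\c(X_n,X_{n+1})\end{pmatrix},\qquad G_n=e_{n+1}\psi_n^T,\qquad G_*=[\,A_*,\ b_*\,].$$

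Then (1) reads

$$\theta_{n+1}=P_Q(\theta_n+\gamma G_n\bar\theta_n).\tag{9}$$

For each lag $j\ge0$, let

$$H_j=\phi\,\big[\,\alpha P^{j+1}\phi^T-P^j\phi^T,\ P^j\tilde c\,\big],\qquad C_j=\int H_j\,d\pi.$$

By the Markov property, $E_i(\phi(X_i)\psi_{i+j}^T)=H_j(X_i)$. Two applications of (3) and one of (4) give

$$\sum_{m=0}^\infty\|(P^mH_j)(y)-C_j\|\le3g(y)\qquad\text{for all }y\text{ and }j.\tag{10}$$

*Outline of Section 3.* Lemma 1 expands $G_*$ by lags and shows that the mean drift points towards $\theta_*$. Lemma 2 bounds the total conditional bias of the matrices $G_n$.

**Lemma 1.** *Under A1, A2 and A4, the series in (5) converge and $\lambda_{\min}>0$. Moreover, $\|C_j\|\le3\int f^2d\pi$ and $G_*=\sum_{j\ge0}\beta^jC_j$.*

**Proof:** For the stationary chain, $\phi(X_j)$ and $c(X_j,X_{j+1})$ have second moments at most $\int f^2d\pi$. By Cauchy–Schwarz, the same number bounds the norms of $\int\phi\,(P^j\phi^T)\,d\pi$ and $\int\phi\,(P^j\tilde c)\,d\pi$. This gives the convergence and the bound on $C_j$. Collecting equal powers of $P$ in $\sum_j\beta^jC_j$ gives (5), because $\alpha\beta^j-\beta^{j+1}=\alpha(1-\lambda)\beta^j$.

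For $u=\theta^T\phi$, stationarity and Cauchy–Schwarz also give $\int u\,(P^{j+1}u)\,d\pi\le\int u^2d\pi$. Hence

$$-\theta^TA_*\theta\ge\Big(1-\frac{\alpha(1-\lambda)}{1-\beta}\Big)\int u^2d\pi=\frac{1-\alpha}{1-\beta}\int u^2d\pi.$$

By A4, $\lambda_{\min}>0$. In particular, $A_*$ is invertible. □

**Lemma 2.** *Under A1–A4, for every $k\ge0$,*

$$\|G_k\|_2\le D\quad\text{and}\quad\|S_k\|_2\le D,\qquad\text{where}\quad S_k=\sum_{n=k}^\infty\|E_kG_n-G_*\|.$$

**Proof:** Write $G_n=\sum_{j\ge0}\beta^jY_{n,j}$, where $Y_{n,j}=\phi(X_{n-j})\psi_n^T$ for $j\le n$ and $Y_{n,j}=0$ otherwise. By A2, $\|\phi(X_i)\|_4\le K^{1/4}f(x)$ and $\|\psi_n\|_4\le3K^{1/4}f(x)$. So $\|Y_{n,j}\|_2\le3K^{1/2}f^2(x)$, which gives the first bound.

For the second, Lemma 1 gives

$$S_k\le\sum_{j=0}^\infty\beta^j\sum_{n=k}^\infty\|E_kY_{n,j}-C_j\|.$$

Split the inner sum at $n=k+j$.

- There are $j$ terms with $n<k+j$. Each has $L^2$ norm at most $3K^{1/2}f^2(x)+3\int f^2d\pi$.
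- For $n=k+j+m$ with $m\ge0$, we have $E_kY_{n,j}=E_kH_j(X_{k+m})=(P^mH_j)(X_k)$. By (10), these terms add up to at most $3g(X_k)$, and $\|3g(X_k)\|_2\le3L^{1/2}g(x)$.

The inner sum therefore has $L^2$ norm at most $(j+1)(1-\beta)^2D$. Since $\sum_j(j+1)\beta^j=(1-\beta)^{-2}$, Minkowski's inequality gives $\|S_k\|_2\le D$. □

## 4. Mean-square error analysis

Let $\vartheta_n=\theta_n-\theta_*$ and $q=1-\gamma\lambda_{\min}\in(0,1)$.

*Outline of Section 4.* Lemma 3 bounds a weighted sum of dependent terms by the increments of its weights. The theorem follows by applying it once to the unrolled error recursion.

**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ be integrable random matrices of a common size. Let $\ell_n$ be bounded, $\mathcal F_n$-measurable random linear functionals on such matrices, with $\ell_0=0$. Then, with $\|\ell\|=\sup_{\|U\|\le1}|\ell(U)|$,*

$$\Big|\sum_{n=1}^NE\,\ell_n(\xi_n)\Big|\le\sum_{k=1}^NE\Big(\|\ell_k-\ell_{k-1}\|\sum_{n=k}^N\|E_k\xi_n\|\Big).$$

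**Proof:** We have $\ell_n=\sum_{k=1}^n(\ell_k-\ell_{k-1})$, and the $k$-th increment is $\mathcal F_k$-measurable. So the sum on the left equals $\sum_{k=1}^N\sum_{n=k}^NE\big[(\ell_k-\ell_{k-1})(E_k\xi_n)\big]$. Take absolute values. □

**Proof of Theorem 1:** For $n\ge1$ we have $\theta_n\in Q$, so $\|\vartheta_n\|\le\rho$ and $\|\bar\theta_n\|\le\rho$. Also $G_*\bar\theta_n=A_*\vartheta_n$. The projection is nonexpansive and fixes $\theta_n$ and $\theta_*$. Hence (9) and (6) give

$$\|\theta_{n+1}-\theta_n\|\le\gamma\rho\|G_n\|\tag{11}$$

and

$$\|\vartheta_{n+1}\|^2\le\|\vartheta_n+\gamma G_n\bar\theta_n\|^2\le q\|\vartheta_n\|^2+\gamma^2\rho^2\|G_n\|^2+2\gamma\,\vartheta_n^T(G_n-G_*)\bar\theta_n.$$

Iterate the last inequality over $n=1,\dots,N$ and take expectations. Since $\|G_n\|_2\le D$,

$$E\|\vartheta_{N+1}\|^2\le q^N\rho^2+\frac{\gamma\rho^2D^2}{\lambda_{\min}}+2\gamma\sum_{n=1}^NE\,\ell_n(G_n-G_*),\tag{12}$$

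where $\ell_n(U)=q^{N-n}\vartheta_n^TU\bar\theta_n$ for $1\le n\le N$. Set $\ell_0=0$.

We bound the variation of these weights. Clearly $\|\ell_1\|\le q^{N-1}\rho^2$. For $2\le k\le N$, changing the three factors of $\ell_k$ one at a time gives

$$\|\ell_k-\ell_{k-1}\|\le q^{N-k}\big((1-q)\rho^2+2\rho\|\theta_k-\theta_{k-1}\|\big).$$

Now $q^{N-1}+(1-q)\sum_{k=2}^Nq^{N-k}=1$, and $\|\theta_k-\theta_{k-1}\|_2\le\gamma\rho D$ by (11). Therefore

$$\sum_{k=1}^N\|\ell_k-\ell_{k-1}\|_2\le\rho^2\Big(1+\frac{2D}{\lambda_{\min}}\Big).\tag{13}$$

By Lemma 3, Cauchy–Schwarz and $\|S_k\|_2\le D$, the sum in (12) is at most $D$ times the right-hand side of (13). This proves (7).

Finally, $K,L,f,g\ge1$ imply

$$1\le D\le3(1-\beta)^{-2}(K+L+1)\big(f^4(x)+g^2(x)\big)^{1/2}\int f^2d\pi\le M\big(f^4(x)+g^2(x)\big)^{1/2}.$$

Thus $\rho^2(2D+5D^2/\lambda_{\min})\le5\rho^2D^2(1+\lambda_{\min}^{-1})\le h_Q(x)$. Letting $N\to\infty$ in (7) gives (8). □

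## 5. Example

This section justifies the remark after Theorem 1.

**Proposition 1.** *There is an instance of (1), satisfying A1–A4 and $\theta_*\in Q$, with the following properties. The eigenvalues of $-A_*$ are real and positive, the least of them, $\sigma$, satisfies $\gamma<\sigma^{-1}$, and (8) fails when $\sigma$ replaces $\lambda_{\min}$ in $h_Q$.*

**Proof:** *The instance.* Let the chain run on $\{0,\dots,p-1\}$, $p\ge3$. With probability $1/2$ it advances by one modulo $p$, at cost $1$. Otherwise it stays, at cost $-1$. Any other real state has the same transitions, costs and features as state $0$. Let $\omega$ be the least positive argument of a $p$-th root of unity, and take

$$\phi(y)=(1+r\cos\omega y,\ rs\sin\omega y)^T,\qquad\alpha=1-r^3,\qquad\lambda=\tfrac12,\qquad Q=[-1,1]\times\{0\}.$$

Let $X_0=0$, $\theta_0=0$ and $\gamma=-(A_*)_{11}$. We choose $p$ first, then $s\ge1$, and finally a small $r>0$. Constants in $O(\cdot)$ depend only on $p$ and $s$.

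The chain converges geometrically to the uniform law, and A1 and A4 hold. Since $\tilde c=0$, we have $\theta_*=0$. The function $\phi\,(P^n\phi^T)$ is within $O(r)$ of a constant matrix, uniformly in $n$. So for small $r$, A2 and A3 hold with $f\equiv2$, $g\equiv1$ and $K=L=1$. Then $M\le512$ and $\rho=3$. If $0<\sigma\le1$, the modified bound (8) would give

$$V:=\limsup_{n\to\infty}E\|\theta_n\|^2\le10^9\,\gamma/\sigma.\tag{14}$$

*The eigenvalues.* By (5), $-A_*=\int\phi\,(W\phi)^Td\pi$ with $W=(I-\alpha P)(I-\beta P)^{-1}$. The operator $W$ multiplies constants by $O(r^3)$. It multiplies $e^{i\omega y}$ by $a+ib+O(r^3)$, where

$$a+ib=\frac{2(1-e^{i\omega})}{3-e^{i\omega}}=\frac{4(1-\cos\omega)-2i\sin\omega}{5-3\cos\omega}.$$

Consequently,

$$-\frac{2}{r^2}A_*\longrightarrow B=\begin{pmatrix}a&sb\\-sb&s^2a\end{pmatrix}\qquad\text{as }r\to0.$$

We have $a>0$ and $a/|b|=2\tan(\omega/2)$. Choose $p$ so that $2a^2/b^2\le10^{-12}$. For large $s$, $(\operatorname{tr}B)^2>4\det B>0$, so $B$ has distinct positive eigenvalues. The smaller one exceeds $\det B/\operatorname{tr}B>b^2/(2a)$. Hence, for small $r$, the eigenvalues of $-A_*$ are real and positive, $\gamma,\sigma\in(0,1)$, and $\gamma/\sigma\le10^{-12}$. So (14) would give $V\le10^{-3}$.

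*A lower bound on $V$.* Write $\theta_n=(t_n,0)^T$. Let $\varepsilon_n$ be the first coordinate of $e_{n+1}$, and let $\xi_n=(G_n-G_*)_{11}$. Then $t_{n+1}$ is the projection of $t_n+\gamma\Delta_n$ onto $[-1,1]$, where

$$\Delta_n=\varepsilon_nc(X_n,X_{n+1})+(\xi_n-\gamma)t_n.$$

Here $1-r\le\varepsilon_n\le2(1+r)$, $\xi_n=O(r)$ and $\gamma=O(r^2)$. So $1/2\le|\Delta_n|\le3$ for small $r$. The first term of $\Delta_n$ has conditional mean zero given $\mathcal F_n$.

The function $F(t)=t^2-t^4/2$ attains its global maximum at $\pm1$, so the projection cannot decrease it. Put $w_n=t_nF'(t_n)\le2t_n^2$. Taylor's formula and $\tfrac12F''(t_n)\Delta_n^2\ge\tfrac14-27t_n^2$ give

$$EF(t_{n+1})-EF(t_n)\ge\gamma E(w_n\xi_n)+\gamma^2\Big(\tfrac14-29\,Et_n^2-O(\gamma)\Big).\tag{15}$$

The $(1,1)$ entries of $Y_{n,j}$, $H_j$ and $C_j$ are uniformly $O(r)$. The splitting in Lemma 2, together with geometric convergence of the chain, therefore gives

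$$\sum_{n\ge k}|E_k\xi_n|\le\sum_{j\ge0}\beta^j(j+1)\,O(r)=O(r).$$

Since $w_0=0$ and $|w_k-w_{k-1}|=O(\gamma)$, Lemma 3 gives $\big|\sum_{n=1}^NE(w_n\xi_n)\big|\le N\gamma\,O(r)$.

Sum (15) over $1\le n\le N$, divide by $N\gamma^2$ and let $N\to\infty$. As $F$ is bounded on $[-1,1]$, we obtain $29V\ge\frac14-O(r)$. Thus $V\ge1/120$ for small $r$, and (14) fails. □

## 6. Conclusion

Tadić's mean-square bound follows from a bound on the total conditional bias of the updates (Lemma 2) and a bound on the variation of their weights (Eq. (13)), joined by one summation by parts. The argument keeps the original assumptions and step-size range, lowers the constant and holds at every finite time. The example shows that the eigenvalue in the constant must be read as that of the symmetric part of $-A_*$.
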